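# A Short Proof of the Validity of Robust $t$-Statistic Inference on Market (Non-)Efficiency, Volatility Clustering and Nonlinear Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Heavy tails can invalidate the usual autocorrelation tests for financial returns. Ibragimov, Pedersen and Skrobotov (2020) proposed to estimate correlations of small powers of returns in a few groups of observations and to apply a $t$-test to the estimates. Their main theorem bounds the asymptotic size of this test. Its proof uses a central limit theorem for mixing sequences, a coupling theorem and the Bakirov–Székely inequality.

We give a short proof that assumes none of these three results, and no functional central limit theorem. One blocking argument, with no truncation and no fourth-moment estimate, shows that the group estimators are asymptotically i.i.d. normal. The test therefore has exact asymptotic size at every level, and $\alpha$-mixing suffices in place of $\beta$-mixing.

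The printed hypotheses of the theorem need two corrections: the limiting variance must be positive, and one mixing exponent must be matched to the moment condition. We prove that the theorem is false if either correction is omitted.

## 1 Introduction

Inference on a series of financial returns $R_t$ has to accommodate three empirical regularities (see, e.g., Cont, 2001):

(i) Returns at different dates are almost uncorrelated.

(ii) Their magnitudes remain positively correlated over long horizons.

(iii) Their tails decay like $x^{-\zeta}$, often with $\zeta<4$.

Property (iii) complicates tests of (i) and (ii), since the sample autocorrelations of $R_t$ and $R_t^2$ may then have non-Gaussian limits (Mikosch and Stărică, 2000). Ibragimov, Pedersen and Skrobotov (2020) [IPS, henceforth] therefore work with

(i′) the correlation of $R_t$ and $|R_{t-h}|^s\,\mathrm{sign}(R_{t-h})$,

(ii′) the correlation of $|R_t|^p$ and $|R_{t-h}|^p$, studied earlier by Ding et al. (1993),

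and with the corresponding covariances. Following Ibragimov and Müller (2010), they estimate such a measure in each of $q$ consecutive groups of observations. They then compare the $t$-statistic of the $q$ estimates with a Student-$t$ quantile.

Theorem 2.1 of IPS bounds the asymptotic size of this test. It is proved in three stages. Each group estimator is shown to be asymptotically normal by the central limit theorem (CLT) of Ibragimov (1962). Different groups are shown to be asymptotically independent by exact coupling for $\beta$-mixing processes (Rio, 2017, Thm. 5.1), as in Pedersen (2020). Finally, the limiting rejection probability is bounded by the theorem of Bakirov and Székely (2005) on normal samples with unequal variances.

In this paper, the last stage is dropped and the first two are replaced by one calculation. The last stage is unnecessary because equally long stretches of a stationary process have the same law, so the limiting variances are equal. For the first two, we cut all the groups into short blocks and factorize the joint characteristic function of the block sums. This gives normality and independence together.

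The main contribution is the brevity of this calculation. The classical proof of Ibragimov's CLT treats bounded variables by blocking and a fourth-moment estimate for partial sums, and then removes the bound by truncation (Ibragimov and Linnik, 1971, Sec. 18.5). Our blocks are so short that Lyapunov's condition follows from the triangle inequality, and the assumed mixing rate is just enough to separate blocks of this length. The only results on dependent variables that we quote are Davydov's covariance inequality and the ergodic theorem.

The conclusion is stronger than that of IPS, since we identify the limit of the rejection probability at every level. The hypotheses, however, cannot be taken exactly as printed. IPS do not exclude a zero limiting variance. In addition, their Lemmas 2.1 and 2.2 use one letter, $\delta$, for the excess moment of the returns and for that of the products being averaged. We correct both points and prove that both corrections are needed. The second changes nothing under geometric mixing, as in the GARCH models considered by IPS, and imposes nothing new on (ii′) when $p\le 1/2$.

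The closest earlier work is on batch means. There the Student-$t$ limit for a fixed number of equal groups is classical (Brillinger, 1973; Glynn and Iglehart, 1990). See also Ibragimov and Müller (2010), Bester et al. (2011) and, for general functionals, Su et al. (2023). The standard derivation also avoids the Bakirov–Székely theorem. It starts, however, from a functional CLT such as that of Herrndorf (1984), which contains both the mixing CLT and the independence of the groups. Here these two facts are proved directly. Blocking is due to Bernstein (1927), and the factorization of characteristic functions under mixing to Volkonskii and Rozanov (1959). A form of their inequality weighted by the norms of the blocks, which we rederive in (S.5), is in Yang and Li (2006). We claim no novelty for these devices or for the statement of Lemma 2.1, only for the resulting proof.

Section 2 states two lemmas and deduces the theorem from them. Section 3 presents the counterexamples, and Section 4 concludes. The lemmas are proved in Sections S.1 and S.2 of the Appendix. Sections 3 and S.3 play no part in the proof of the theorem.

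## 2 Inference on measures of market (non-)efficiency and volatility clustering

### 2.1 Covariances and correlations of power transformations

Let $(R_t)_{t\in\mathbb Z}$ be strictly stationary, with $\alpha$-mixing coefficients
$$
\alpha(m)=\sup\big\{|P(A\cap B)-P(A)P(B)|:\ A\in\sigma(R_t,t\le0),\ B\in\sigma(R_t,t\ge m)\big\}.
$$
Fix a lag $h\ge0$ and Borel functions $f,g$. The parameter of interest, $\beta$, is one of
$$
\gamma=\mathrm{Cov}\big(f(R_t),g(R_{t-h})\big),\qquad \rho=\mathrm{Corr}\big(f(R_t),g(R_{t-h})\big).
$$
When $\beta=\rho$, both variances are understood to be positive. The four measures of IPS arise from the following choices, where $p,s>0$:

(a) $f(x)=g(x)=|x|^p$;

(b) $f(x)=x$ and $g(x)=|x|^s\,\mathrm{sign}(x)$.

Let $U_t$ and $V_t$ be $f(R_t)$ and $g(R_t)$ centered at their means. When $\beta=\rho$, we also scale them to have unit variance.

**Assumption A.** *For some $r>2$, one has $\sum_{m\ge1}\alpha(m)^{1-2/r}<\infty$, and $U_0$, $V_0$ and $U_0V_{-h}$ belong to $L^r$. If $\beta=\rho\ne0$, then $U_0^2$ and $V_0^2$ also belong to $L^r$.*

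With $r=2+\delta$, the first sentence is the hypothesis for covariances and zero correlations in Lemma S.1 of IPS, on which their proof rests. The second is what their CLT requires when it is applied to the sample variances.

To express the assumption in terms of returns, put
$$
d=\begin{cases}2p&\text{in case (a)},\\ 1+s&\text{in case (b), if }\beta=\gamma\text{ or }\beta=\rho=0,\\ 2\max(1,s)&\text{in case (b), if }\beta=\rho\neq0.\end{cases}
$$
By Hölder's inequality, Assumption A holds with $r=2+\delta/d$ if, for some $\delta>0$,
$$
E|R_0|^{2d+\delta}<\infty\qquad\text{and}\qquad\sum_{m\ge1}\alpha(m)^{\delta/(2d+\delta)}<\infty. \tag{1}
$$

**Remark 2.1.** The moment condition in (1) is exactly that of Lemmas 2.1 and 2.2 of IPS. The mixing exponent printed there is $\delta/(2+\delta)$. For $d\le1$, the printed conditions imply (1). For every $d>1$ they are too weak for the theorem to hold, as Proposition 3.1 shows.

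**Example 2.1.** Consider a stationary GARCH(1,1) process,
$$
R_t=\sigma_tZ_t,\qquad \sigma_t^2=\omega+\alpha_1R_{t-1}^2+\beta_1\sigma_{t-1}^2,
$$
where $\omega>0$, $\alpha_1,\beta_1\ge0$, and the $Z_t$ are i.i.d. with mean zero and unit variance. Suppose that it has tail index $\zeta$ and is geometrically mixing (see Francq and Zakoïan, 2006, for conditions). Then (1) holds whenever $\zeta>2d$. For $h\ge1$, this gives the ranges in IPS: $\zeta>4p$ in case (a) and $\zeta>2(1+s)$ in case (b).

### 2.2 Limit theory for the group estimators

Given $R_1,\dots,R_T$ and a fixed $q\ge2$, let $n=\lfloor T/q\rfloor$ and $G_j=\{(j-1)n+1,\dots,jn\}$ for $j=1,\dots,q$. Let $\bar f_j$ and $\bar g_j$ be the averages of $f(R_t)$ and $g(R_t)$ over $G_j$. The group estimator of $\gamma$ is
$$
\hat\gamma_j=\frac1n\sum_{t=(j-1)n+h+1}^{jn}\big(f(R_t)-\bar f_j\big)\big(g(R_{t-h})-\bar g_j\big).
$$
The estimator $\hat\rho_j$ is $\hat\gamma_j$ divided by the two sample standard deviations over $G_j$, each computed with divisor $n$. We write $\hat\beta_j$ for $\hat\gamma_j$ or $\hat\rho_j$, as appropriate.

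The first lemma treats all the groups at once.

**Lemma 2.1.** *Let $(W_t)$ be strictly stationary with mean zero and mixing coefficients $\alpha_W(m)$. Suppose that $W_0\in L^r$ and $\sum_m\alpha_W(m)^{1-2/r}<\infty$ for some $r>2$. Then the series $\tau_W^2=\sum_{m\in\mathbb Z}E[W_0W_m]$ converges absolutely, and*
$$
\Big(n^{-1/2}\sum_{t\in G_j}W_t\Big)_{j=1,\dots,q}\to_d N(0,\tau_W^2I_q).
$$

The second lemma reduces the estimators to such sums. Define the mean-zero sequence
$$
Y_t=\begin{cases}U_tV_{t-h}-\gamma&\text{if }\beta=\gamma,\\ U_tV_{t-h}-\frac\rho2\,(U_t^2+V_t^2)&\text{if }\beta=\rho.\end{cases}
$$

**Lemma 2.2.** *Under Assumption A, for each $j$,*
$$
\sqrt n\,(\hat\beta_j-\beta)=n^{-1/2}\sum_{t\in G_j}Y_t+o_p(1).
$$

Under Assumption A we have $Y_0\in L^r$. Since $Y_t$ is a function of $(R_{t-h},R_t)$, we also have $\alpha_Y(m)\le\alpha(m-h)$ for $m>h$. The two lemmas therefore give
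$$
\big(\sqrt n\,(\hat\beta_j-\beta)\big)_{j=1,\dots,q}\to_d N(0,\tau_Y^2I_q). \tag{2}
$$

### 2.3 Asymptotic size of the robust $t$-tests

For $z\in\mathbb R^q$, let $\bar z=q^{-1}\sum_jz_j$ and
$$
t(z)=\frac{\sqrt q\,\bar z}{\big((q-1)^{-1}\sum_j(z_j-\bar z)^2\big)^{1/2}}.
$$
The statistic for $H_0:\beta=\beta_0$ is $t_\beta=t(\hat\beta_1-\beta_0,\dots,\hat\beta_q-\beta_0)$. A ratio with zero denominator is read as $\pm\infty$, or as $0$ if the numerator also vanishes. Let $T_k$ have the Student-$t$ distribution with $k$ degrees of freedom, and define $\mathrm{cv}(q,\tilde\alpha)$ by $P(|T_{q-1}|>\mathrm{cv}(q,\tilde\alpha))=\tilde\alpha$.

**Theorem 2.1.** *Suppose that Assumption A holds, as it does in cases (a) and (b) under (1), and that $\tau_Y^2>0$. Under $H_0$, $t_\beta\to_dT_{q-1}$ for every $q\ge2$. Consequently, for every $\tilde\alpha\in(0,1)$,*
$$
\lim_{T\to\infty}P\big(|t_\beta|>\mathrm{cv}(q,\tilde\alpha)\big)=\tilde\alpha, \tag{3}
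$$
*and for every $x\ge0$, with $w=qx^2/(x^2+q-1)$,*
$$
\lim_{T\to\infty}P(|t_\beta|>x)=P(|T_{q-1}|>x)\le\max_{w<k\le q}P\left(|T_{k-1}|>\sqrt{\frac{w(k-1)}{k-w}}\right). \tag{4}
$$

**Proof.** The function $t(\cdot)$ is invariant under positive scaling, so under $H_0$ the statistic $t_\beta$ is its value at the left side of (2). The function is continuous off the line $z_1=\dots=z_q$. This line has probability zero under $N(0,\tau_Y^2I_q)$, because $\tau_Y^2>0$. By the continuous mapping theorem, $t_\beta$ converges in distribution to the $t$-statistic of $q$ i.i.d. centered normal variables, which is distributed as $T_{q-1}$. This proves (3) and the equality in (4).

Finally, $w<q$ and $w(q-1)/(q-w)=x^2$. Hence $P(|T_{q-1}|>x)$ is the term $k=q$ of the maximum. The inequality follows, whatever value is assigned to a term with $k=1$. $\square$

**Remark 2.2.** Theorem 2.1 of IPS has three conclusions. The first two bound the limit superior of the probability in (3) by $\tilde\alpha$: for $\tilde\alpha\le2\Phi(-\sqrt3)=0.083\ldots$, and for $\tilde\alpha\le0.1$ when $q\le14$. The third is the upper bound in (4). All three are contained in the theorem above, and their assumption of $\beta$-mixing is not needed.

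**Example 2.2.** In Example 2.1, take case (b) with $h\ge1$ and $\zeta>2(1+s)$. Then $\beta=0$, and $Y_t$ is a positive multiple of the martingale difference $R_tV_{t-h}$. Since $E[R_t^2V_{t-h}^2]\ge\omega E[V_0^2]>0$, we have $\tau_Y^2=E[Y_0^2]>0$. The variance condition thus holds automatically in these tests of market efficiency.

## 3 Illustration: Revisiting the assumptions of IPS

We now show that neither correction can be omitted, for any of the four measures. Throughout this section, $h=1$.

**Example 3.1 (zero limiting variance).** Let $\varepsilon_t$ be uniform on $\{-1,1\}$ and $\xi_t$ uniform on $\{0,1\}$, all independent, and put
$$
X_t=\varepsilon_t\,\xi_t(1-\xi_{t-1}).
$$
The $X_t$ are centered and uncorrelated, have variance $1/4$, and satisfy $X_tX_{t-1}=0$. Take $R_t=(2+X_t)^{1/p}$ in case (a) and $R_t=X_t$ in case (b). This process is bounded and 1-dependent, so it satisfies (1) and every printed assumption of IPS.

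In both cases, the centered versions of $f(R_t)$ and $g(R_t)$ equal $X_t$. Hence $\beta=0$ and $Y_t\equiv0$. With $\bar X$ the mean over $G_1$,
$$
n\hat\gamma_1=-(n+1)\bar X^2+\bar X(X_1+X_n)=-(\sqrt n\,\bar X)^2+o_p(1),
$$
and likewise in the other groups. Lemma 2.1, applied to $(X_t)$, gives $(n\hat\beta_j)_j\to_d-c\,(Z_j^2)_j$. Here the $Z_j$ are i.i.d. standard normal, $c=1/4$ for covariances, and $c=1$ for correlations. Under the true hypothesis $\beta_0=0$, therefore,
$$
|t_\beta|\to_d t(Z_1^2,\dots,Z_q^2).
$$

For $q=2$ this limit exceeds $1$ almost surely, whereas the bound in (4) at $x=1$ is $1/2$. Moreover, $t(Z_1^2,\dots,Z_q^2)/\sqrt q\to1/\sqrt2$ almost surely as $q\to\infty$. For large fixed $q$, the nominal 5% test thus has asymptotic rejection probability close to one.

The next result shows that the mixing exponent in (1) cannot be increased.

**Proposition 3.1.** *Fix any of the four measures and, for the correlation in case (b), one of the subcases $\rho=0$ and $\rho\ne0$. Let $\delta>0$ and $\delta/(2d+\delta)<\theta\le1$. Then there is a stationary $\beta$-mixing process, belonging to the chosen subcase, such that*
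$$
E|R_0|^{2d+\delta}<\infty,\qquad\sum_m\alpha(m)^\theta<\infty,
$$
*and the following holds under $H_0$ for each $q\ge2$. Along a subsequence of sample sizes, $\sqrt n\,|\hat\beta_j-\beta|\to_p\infty$ for every $j$, and $|t_\beta|\to_p\infty$.*

If $d>1$, one may take $\theta=\delta/(2+\delta)$. The process then satisfies the printed assumptions of IPS, yet the limit superior of the rejection probability is one at every level.

## 4 Conclusion and directions for further work

For stationary returns and equal groups, the robust $t$-statistic has a Student-$t$ limit, and one blocking argument proves it. The Bakirov–Székely theorem is needed only when the groups may have different limiting scales. This happens under nonstationary volatility, and conditionally under the symmetric stable limits that IPS discuss outside their main theorem. We have not treated those settings. It would also be of interest to know how far short blocks can be used when $q$ grows with the sample size.

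# Appendix

## S.1 Proof of Lemma 2.1

Write $\alpha=\alpha_W$, and let $C$ denote constants that do not depend on $n$. We use two textbook results.

*Davydov's inequality* (Davydov, 1968; Hall and Heyde, 1980, Cor. A.1 and A.2). Let $\xi$ be a real or complex function of $(W_t)_{t\le t_0}$, and $\eta$ one of $(W_t)_{t\ge t_0+m}$. If $u,v\in(1,\infty]$ and $1/u+1/v<1$, then
$$
|E[\xi\eta]-E\xi\,E\eta|\le C\,\alpha(m)^{1-1/u-1/v}\,\|\xi\|_u\|\eta\|_v \tag{S.1}
$$
with an absolute constant $C$.

*Lyapunov's theorem* (Billingsley, 1995, Thm. 27.3). Consider a triangular array of centered variables, independent within each row. Suppose that the row sums of the variances tend to $v$, and those of the $r$th absolute moments tend to $0$ for some $r>2$. Then the row sums converge in distribution to $N(0,v)$. For $v=0$ this is Chebyshev's inequality.

By (S.1) with $u=v=r$, the sum $K=\sum_{m\in\mathbb Z}|E[W_0W_m]|$ is finite. Expanding the squares, we get, for every finite $A\subset\mathbb Z$ and as $b\to\infty$,
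$$
E\Big(\sum_{t\in A}W_t\Big)^2\le K|A|,\qquad \frac1bE\Big(\sum_{t=1}^bW_t\Big)^2=\sum_{|m|<b}\Big(1-\frac{|m|}b\Big)E[W_0W_m]\to\tau_W^2. \tag{S.2}
$$

*The blocks.* Define $N$ by $N^{r-1}=n^{r/2-1}$, so that $N\to\infty$ and $N\le\sqrt n$. Let $\ell$ be the least positive integer with $N\alpha(\ell)^{1-2/r}\le\ell/N$. The sequence $\alpha(m)^{1-2/r}$ is nonincreasing and summable, so it is $o(1/m)$. For each fixed $\epsilon>0$, the integer $\lceil\epsilon N\rceil$ therefore satisfies the inequality defining $\ell$ when $n$ is large. Hence $\ell/N\to0$, and
$$
\sqrt n\,\alpha(\ell)^{1-1/r}=\big(N\alpha(\ell)^{1-2/r}\big)^{(r-1)/(r-2)}\to0. \tag{S.3}
$$
Put $b=\lceil\sqrt{\ell N}\,\rceil$ and $k=\lfloor n/(b+\ell)\rfloor$. Then $b\to\infty$, $\ell/b\to0$, $b/N\to0$ and $kb/n\to1$.

In each group, place $k$ blocks of $b$ consecutive indices, each followed by $\ell$ unused indices. Fix real numbers $c_1,\dots,c_q$. Number the $qk$ blocks in time order. If block $l$ lies in $G_j$, let $X_l$ be the sum of $c_jW_t/\sqrt n$ over that block.

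By (S.2), the unused indices contribute to $n^{-1/2}\sum_{t\in G_j}W_t$ a term whose second moment is at most $K(1-kb/n)\to0$. By Lévy's continuity theorem, it is therefore enough to prove that
$$
E\,e^{i(X_1+\dots+X_{qk})}\to\exp\Big(-\tfrac12\tau_W^2\sum_jc_j^2\Big).
$$
The only bound on higher moments that we need is the triangle inequality:
$$
\|X_l\|_r\le Cb/\sqrt n. \tag{S.4}
$$

*Factorization.* Let $\varphi_l=E\,e^{i(X_1+\dots+X_l)}$. Apply (S.1) with $u=\infty$ and $v=r$ to $\xi=e^{i(X_1+\dots+X_{l-1})}$ and $\eta=e^{iX_l}-1$. Since $|\eta|\le|X_l|$, this gives
$$
|\varphi_l-\varphi_{l-1}E\,e^{iX_l}|\le C\alpha(\ell)^{1-1/r}\|X_l\|_r .
$$
Telescoping, and using (S.4), $kb\le n$ and (S.3), we obtain
$$
\Big|\varphi_{qk}-\prod_{l}E\,e^{iX_l}\Big|\le C\alpha(\ell)^{1-1/r}\sum_l\|X_l\|_r\le C\sqrt n\,\alpha(\ell)^{1-1/r}\to0. \tag{S.5}
$$

*The limit of the product.* By (S.2) and (S.4),
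$$
\sum_lEX_l^2\to\tau_W^2\sum_jc_j^2,\qquad\sum_lE|X_l|^r\le C\,\frac nb\Big(\frac b{\sqrt n}\Big)^r=C\Big(\frac bN\Big)^{r-1}\to0 .
$$
Lyapunov's theorem, applied to independent copies of the $X_l$, shows that the product in (S.5) has the required limit. $\square$

## S.2 Proof of Lemma 2.2

By stationarity, it suffices to take $j=1$. Centering does not change a sample covariance, and positive scaling does not change a sample correlation. We may therefore compute the estimators from $U_t$ and $V_t$.

By (S.2), the sum of $U_t$ or of $V_t$ over at most $n$ given indices is $O_p(\sqrt n)$. Multiplying out,
$$
\hat c:=\frac1n\sum_{t=h+1}^n(U_t-\bar U)(V_{t-h}-\bar V)=\frac1n\sum_{t=1}^nU_tV_{t-h}+O_p(1/n).
$$
Indeed, each of the three terms containing a sample mean is $O_p(1/n)$, and so is the contribution of the $h$ added products. This proves the lemma for $\beta=\gamma$.

Now let $\beta=\rho$, and let $u$ and $v$ be the sample standard deviations of $U_t$ and $V_t$. Then $u^2=n^{-1}\sum_{t=1}^nU_t^2+O_p(1/n)$, and similarly for $v^2$. A stationary $\alpha$-mixing process is ergodic, so $u,v\to_p1$ by the ergodic theorem. When $uv>0$ we have $\hat\rho_1=\hat c/(uv)$, and hence
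$$
uv(\hat\rho_1-\rho)=\hat c-\frac\rho2(u^2+v^2)+\frac\rho2(u-v)^2=\frac1n\sum_{t=1}^nY_t+O_p(1/n)+\frac\rho2(u-v)^2 .
$$

The last term vanishes if $\rho=0$. Otherwise (S.2) applies to $U_t^2-1$ and $V_t^2-1$, and gives
$$
|u-v|\le|u^2-1|+|v^2-1|=O_p(n^{-1/2}).
$$
In both cases the last term is $O_p(1/n)$. Since $n^{-1/2}\sum_{t=1}^nY_t=O_p(1)$ by (S.2), multiplying by $\sqrt n/(uv)$ completes the proof. $\square$

## S.3 Proof of Proposition 3.1

The construction is in the spirit of known counterexamples to the mixing CLT (Davydov, 1973; Doukhan et al., 1994; Bradley, 2025). Rare long episodes of large returns move $\beta$ by more than the sampling error, although a typical sample contains none of them.

*The process.* Choose $a$ with $1/\theta<a<(2d+\delta)/\delta$. Then $a>1$, and we can choose $c$ with
$$
\frac{a-1}{2d}<c<\frac a{2d+\delta}. \tag{S.6}
$$
Let $L_k=2^{k!}$ for $k\ge k_0$, where $k_0$ is large. Let $\xi_{k,t}$ be Bernoulli variables with success probability $L_k^{-a-1}$, and let $\varepsilon_t$ be uniform on $[-1,1]$, all independent.

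Call level $k$ *active* at time $t$ if $\xi_{k,u}=1$ for some $u\in(t-L_k,t]$. The probability of this event is at most $L_k^{-a}$ and is asymptotic to $L_k^{-a}$. Almost surely, only finitely many levels are active at each time. Set $R_t=L_k^c$ if $k$ is the highest active level. If no level is active, set $R_t=\varepsilon_t+\lambda\varepsilon_{t-1}$, where $\lambda\in[-1,1]$. The process is stationary, and $E|R_0|^{2d+\delta}<\infty$ by (S.6).

In case (b), $g$ is strictly increasing, so the measure $\gamma$ of the process $\varepsilon_t+\lambda\varepsilon_{t-1}$ has the sign of $\lambda$. For large $k_0$, the same holds for $(R_t)$ at $\lambda=\pm1$, because $\sum_{k\ge k_0}L_k^{2cd-a}\to0$ as $k_0\to\infty$. By continuity in $\lambda$, we can arrange either $\rho=0$ or $\rho\ne0$. In case (a), take $\lambda=0$.

*Mixing.* For $m\ge2$, recompute $(R_t)_{t\ge m}$ with all $\xi_{k,u}$, $u\le0$, set to zero. The result is independent of $(R_t)_{t\le0}$. It differs from $(R_t)_{t\ge m}$ with probability at most $\sum_{k:L_k>m}L_k^{-a}=O(m^{-a})$. The $\beta$-mixing coefficients, and hence also $\alpha(m)$, are therefore $O(m^{-a})$. Since $a\theta>1$, we have $\sum_m\alpha(m)^\theta<\infty$.

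*The sampling error.* Let $k\to\infty$, and put $L=L_k$, $n=\lfloor L^{a+1}/k\rfloor$ and $T=qn$. Let $R^{(k)}$ be the process built from the levels below $k$ only, and let $\beta^{(k)}$ be its measure. The samples of length $T$ from $R$ and $R^{(k)}$ differ with probability at most
$$
\sum_{l\ge k}(T+L_l)L_l^{-a-1}\to0.
$$
Since $L_{k-1}=L^{1/k}$, the process $R^{(k)}$ is bounded by $L^{o(1)}$ and is $L^{o(1)}$-dependent. The variances of $f(R^{(k)}_t)$ and $g(R^{(k)}_t)$ converge to the positive variances of $f(R_t)$ and $g(R_t)$. Chebyshev's inequality for the sample moments therefore gives
$$
\hat\beta_j-\beta^{(k)}=O_p\big(L^{-(a+1)/2+o(1)}\big). \tag{S.7}
$$

*The bias.* Let $M$ be one of $f(R_t)$, $g(R_t)$, their squares, or $f(R_t)g(R_{t-1})$. Let $\nu\in(0,2d]$ be its degree of homogeneity in the returns, and let $M^{(k)}$ be its counterpart for $R^{(k)}$. Three events contribute to $EM-EM^{(k)}$:

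- Level $k$ is the highest active level at both $t$ and $t-1$. This has probability $(1+o(1))L^{-a}$, and then $M=L^{c\nu}$ while $|M^{(k)}|\le L^{o(1)}$.
- Level $k$ is active at just one of the two times, and no higher level is active at either. This contributes $O(L^{c\nu-a-1})$.
- A higher level is active at one or both times. This contributes $O\big(\sum_{l>k}L_l^{c\nu-a}\big)=o(L^{c\nu-a})$, since $c\nu<a$.

Hence $EM-EM^{(k)}\sim L^{c\nu-a}$. The means have lower degree than the products in which they occur. So the covariance and the two variances also change by $(1+o(1))L^{c\nu-a}$, each with its own degree $\nu$.

It follows that, for some $\kappa>0$,
$$
|\beta-\beta^{(k)}|\sim\kappa L^{cd-a}. \tag{S.8}
$$
This is immediate if $\beta=\gamma$ or $\beta=\rho=0$. Suppose that $\beta=\rho\ne0$. If $f=g$, then $\kappa=(1-\rho)/\mathrm{Var}f(R_0)$. Here $\rho<1$, since $f(R_t)=f(R_{t-1})$ almost surely would contradict mixing. If $f\ne g$, then $s\ne1$, and the change in the variance of degree $d=2\max(1,s)$ dominates the other two changes. Writing $v$ for that variance, we get $\kappa=|\rho|/(2v)$.

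By (S.6), $cd-a>-(a+1)/2$. Comparing (S.7) with (S.8) gives, for every $j$,
$$
\frac{\hat\beta_j-\beta}{\beta^{(k)}-\beta}\to_p1,\qquad\sqrt n\,|\beta^{(k)}-\beta|\to\infty .
$$
This proves the first assertion. The second follows because $|t(z)|$ is invariant under nonzero scaling and tends to infinity as $z\to(1,\dots,1)$. $\square$
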